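# A feasible method and complexity bounds for nonlinear complementarity problems with Lipschitz $P_*(\kappa)$ mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many function evaluations are needed to reach residual $\varepsilon$ in an $n$-dimensional complementarity problem with a 1-Lipschitz $P_*(\kappa)$ mapping and a solution in the unit ball. For every fixed $\kappa\ge0$, we give a feasible, Jacobian-free method whose evaluation count is polynomial in $1/\varepsilon$ and independent of $n$.

For $0<\kappa\le1$, put $\lambda=\log_2(2n/\kappa)$ and $K=\log_2(1/\varepsilon)/\lambda$. When $K$ lies between an absolute constant and $n$, we prove that the optimal evaluation count lies between $\lambda^{cK}$ and $(n\lambda)^{CK}$, for absolute constants $c,C>0$. The lower bound holds for smooth mappings with a unique regular solution, and for randomized methods that use derivatives of all orders. Thus solvability with $\mathrm{poly}(n,\log(1/\varepsilon))$ evaluations, which is classical for monotone mappings ($\kappa=0$), fails for every $\kappa>0$.

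**MSC:** 90C33; 90C60

**Keywords:** complementarity problems; $P_*(\kappa)$ mappings; feasible method; global convergence; evaluation complexity

## 1 Introduction

We consider the nonlinear complementarity problem (NCP)

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0, \tag{1}$$

where $F:\mathbb R^n_+\to\mathbb R^n$. A point $x\ge0$ is an *$\varepsilon$-solution* if $\|\min(x,F(x))\|\le\varepsilon$. Throughout, $0<\varepsilon<1$ and $\|\cdot\|$ is the Euclidean norm. A method is *feasible* if it evaluates $F$ only on $\mathbb R^n_+$.

Sun, Womersley and Qi [1] designed a feasible semi-smooth Newton method, and Ma, Chen and Pan [2] changed its line search. Their convergence statements are asymptotic and do not bound the work done before the superlinear phase. On the three monotone linear examples of [2], the iteration count grows roughly like the logarithm of the size of the starting point. We ask how far beyond monotone problems any method can guarantee a logarithmic dependence on scale and accuracy, and what a feasible method can guarantee otherwise.

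The usual measure of nonmonotonicity is the handicap $\kappa$ [3, 4]. We make two assumptions.

(H1) $F$ is a $P_*(\kappa)$ mapping. That is, whenever $a=x-x'$ and $b=F(x)-F(x')$,

$$a^Tb+4\kappa\sum_i\max(a_ib_i,0)\ge0. \tag{2}$$

(H2) $F$ is 1-Lipschitz, and (1) has a solution $x^*$ with $\|x^*\|\le1$.

The case $\kappa=0$ is monotonicity, and every Lipschitz uniform $P$-function satisfies (H1) for some $\kappa$. The constants in (H2) are a normalization: for Lipschitz constant $L$ and radius $R$, use $F(Rx)/(LR)$.

Let $T(n,\kappa,\varepsilon)$ be the least number of evaluations with which a randomized algorithm finds an $\varepsilon$-solution, with probability at least $1/2$, for every such $F$.

For monotone problems, the ellipsoid method gives a bound polynomial in $n$ and $\log(1/\varepsilon)$ [5]. In any dimension, about $1/\varepsilon$ evaluations also suffice [6]. Linear $P_*(\kappa)$ problems are solvable in time polynomial in the input length and $\kappa$ [3], and Ma, Végh and Vladu [7] recently reduced the dependence on the handicap to $\sqrt{1+\kappa}$. For nonlinear $P_*(\kappa)$ mappings, the polynomial interior point bounds of [4, 8] require additional conditions of scaled Lipschitz type. Exponential lower bounds are known for general fixed point problems [9], where nothing like (2) is assumed.

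We prove two main results. First, under (H1) and (H2) alone, a deterministic feasible method gives

$$T(n,\kappa,\varepsilon)\le\left(\frac{4\sqrt{1+\kappa}}{\varepsilon}\right)^{5\sqrt{1+\kappa}}. \tag{3}$$

For small $\kappa$, the exponent of $1/\varepsilon$ can be brought close to 1.

Second, for $n\ge2$ and $0<\kappa\le1$, put

$$\lambda=\log_2\frac{2n}{\kappa},\qquad K=\frac{\log_2(1/\varepsilon)}{\lambda}. \tag{4}$$

There are absolute constants $c,C,C_0>0$ such that

$$\lambda^{cK}\le T(n,\kappa,\varepsilon)\le(n\lambda)^{CK}\qquad\text{whenever } C_0\le K\le n. \tag{5}$$

So $\log T$ is determined in this range up to a factor $O(\log(n\lambda)/\log\lambda)$, which is at most $O(\log n)$. At accuracy $\varepsilon=2^{-n}$, polynomially many evaluations suffice if and only if $\kappa$ is exponentially small in $n$.

The hard examples are smooth and have a unique regular solution. The lower bound therefore applies to Newton-type methods such as those of [1, 2]. It also shows that the additional conditions of [4, 8] cannot be replaced by ordinary bounds on the first two derivatives.

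Section 2 presents the algorithm and the basic lemmas. Section 3 proves the upper bounds. Section 4 constructs the hard examples and proves (5). Section 5 concludes.

## 2 The algorithm and preliminaries

Let $\Pi$ be the projection onto $\mathbb R^n_+$, and put

$$\tau=\frac{2\kappa}{1+2\kappa},\qquad s=\sqrt{1-\tau^2}.$$

Then $1/s\le\sqrt{1+\kappa}$ and $1-s\le4\kappa^2$. Inequality (2) is equivalent to

$$a^Tb\ge-\tau\sum_i|a_ib_i|. \tag{6}$$

Call a pair $(x,v)$ *admissible* if $x\ge0$, $v\le F(x)$ and $x^T(F(x)-v)=0$. Equivalently,

$$x=\Pi\big(x+\theta(v-F(x))\big) \tag{7}$$

for one, and then every, $\theta>0$. The pair $(x^*,0)$ is admissible. Since $\Pi$ is nonexpansive, (7) with $\theta=1$ gives

$$\|\min(x,F(x))\|=\|x-\Pi(x-F(x))\|\le\|v\|. \tag{8}$$

The first lemma is a nonlinear form of the upper estimate in [7, Theorem 1.1], with the same constant.

**Lemma 1** *Under (H1), any two admissible pairs and any $t>0$ satisfy*

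$$\|v-v'+t(x-x')\|\ge s\max\{t\|x-x'\|,\ \|v-v'\|\}.$$

*Proof* Put $a=x-x'$ and $b=v-v'$. Complementarity gives $a_ib_i\ge a_i(F_i(x)-F_i(x'))$ for each $i$. The left side of (2) is increasing in each product, so (2) and (6) hold for $(a,b)$. Hence

$$\|b+ta\|^2\ge\|b\|^2+t^2\|a\|^2-2\tau t\|a\|\|b\|.$$

Completing the square in either norm proves the claim. $\square$

The second lemma is the main tool for the lower bound. Let $W$ be the invertible $n\times n$ matrix that sends $(f(n+1),\dots,f(2n))$ to $(f(1),\dots,f(n))$ for every polynomial $f$ of degree less than $n$. Lagrange's formula gives $\|W\|,\|W^{-1}\|\le(2n)^n$.

**Lemma 2** *Let $a,q\in\mathbb R^n$, $p=Wa$ and $b=W^Tq$. Let $S$ be the largest of the $2n$ numbers $|a_lb_l|$, $|p_lq_l|$. Then*

$$|q_ip_j|\le(2n)^{6|i-j|}S\qquad\text{for all } i\ne j.$$

*Proof* Write $(p,a)=(f(1),\dots,f(2n))$ with $\deg f<n$, and put $\zeta=(q,-b)$. Then $S=\max_l|\zeta_lf(l)|$, and $\sum_l\zeta_le(l)=0$ for every polynomial $e$ of degree less than $n$. By continuity we may assume that no $f(l)$ vanishes.

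As with weighted Fekete points, choose an $n$-element set $I\subset\{1,\dots,2n\}$ that maximizes

$$\prod_{k,k'\in I,\ k<k'}|k-k'|\ \prod_{k\in I}|f(k)|^{-1}.$$

Let $e_k$, $k\in I$, be the Lagrange basis polynomials for $I$. Exchanging $k\in I$ for $l\notin I$ shows that $|e_k(l)f(k)|\le|f(l)|$. Thus

$$|\zeta_lf(k)|\le S/|e_k(l)|\qquad(k\in I,\ l\notin I). \tag{9}$$

Put $h=|i-j|$. Any product of ratios $|j-r|/|i-r|$ over distinct nodes $r\ne i$ is at most

$$\prod_{t=1}^{2n-1}(1+h/t)^2\le\prod_{t=1}^{2n-1}(1+1/t)^{2h}=(2n)^{2h}=:\Gamma.$$

Now expand $f(j)=\sum_{k\in I}e_k(j)f(k)$. If $i\notin I$, then (9) gives

$$|\zeta_if(j)|\le S\sum_{k\in I}|e_k(j)/e_k(i)|\le n\Gamma S.$$

If $i\in I$, then $\zeta_i=-\sum_{l\notin I}e_i(l)\zeta_l$, so

$$|\zeta_if(j)|\le S\sum_{k\in I,\ l\notin I}\left|\frac{e_k(j)e_i(l)}{e_k(l)}\right|.$$

A term with $k=i$ equals $|e_i(j)|\le\Gamma$. A term with $k\ne i$ equals

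$$\frac{|j-i|\,|l-k|}{|l-i|\,|i-k|}\prod_{r\in I\setminus\{i,k\}}\frac{|j-r|}{|i-r|}\le(2n)^2\Gamma.$$

In both cases $|q_ip_j|=|\zeta_if(j)|\le(2n)^4\Gamma S\le(2n)^{6h}S$. $\square$

We now state the method. It nests inexact proximal point steps [10], following the classical device of passing from one resolvent parameter to a nearby one. The value $F(x)$ is stored with each pair $(x,v)$.

**Algorithm 1** (A feasible nested regularization method)

**Step 1.** Choose $\rho>1$ and positive integers $N_1,N_2$ such that

$$\big(2^{-N_1}+\gamma(1+2^{-N_1})\big)^{N_2}\le\tfrac12,\qquad\text{where }\gamma=(1-1/\rho)/s. \tag{10}$$

Put $t_j=2\rho^{-j}$, and let $J$ be the least integer with $t_J\le s\varepsilon/2$.

**Step 2.** Set $x=0$ and $v=\min(F(0),0)$.

**Step 3.** Replace $(x,v)$ by $\mathcal H_J(0;x,v)$ a total of $\lceil\log_2(2/(s\varepsilon))\rceil$ times. Return $x$.

For $g\in\mathbb R^n$, the routines $\mathcal H_j(g;x,v)$ are defined as follows.

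- $\mathcal H_0$ returns
$$x^+=\Pi\big((g-F(x))/2\big),\qquad v^+=g-2x^++F(x^+)-F(x).$$
- For $j\ge1$, $\mathcal H_j$ performs $N_2$ rounds. Each round sets $g'=g+(t_{j-1}-t_j)x$. Then, keeping $g'$ fixed, it replaces $(x,v)$ by $\mathcal H_{j-1}(g';x,v)$ a total of $N_1$ times.

**Remark 1** Two choices satisfy (10).

(a) For any $\kappa$, take $1-1/\rho=s/5$, $N_1=2$ and $N_2=1$.

(b) Let $\rho\ge2$ be an integer with $8\kappa^2\rho\le1$. Then $s\ge1-1/(2\rho)\ge3/4$ and $\gamma\le1-1/(2\rho)$. Take $N_1=\lceil\log_2(8\rho)\rceil$ and $N_2=3\rho$. The left side of (10) is at most $(1-1/(4\rho))^{3\rho}<1/2$. In this case $J\le4+\log_\rho(1/\varepsilon)$.

## 3 The convergence and complexity analysis

Assume (H1) and (H2) throughout this section.

**Proposition 1** *The routine $\mathcal H_j$ uses $(N_1N_2)^j$ evaluations, all on $\mathbb R^n_+$. It sends an admissible pair $(x,v)$ to an admissible pair $(x^+,v^+)$ with*

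$$\|v^++t_jx^+-g\|\le\tfrac12\|v+t_jx-g\|. \tag{11}$$

*Moreover, for each $g$ there is an admissible pair with $\bar v+t_j\bar x=g$.*

*Proof* The count and feasibility are immediate. For $j=0$, the new pair satisfies (7) with $\theta=1/2$. Applying (7) to the old pair gives

$$\|v^++2x^+-g\|=\|F(x^+)-F(x)\|\le\|x^+-x\|\le\tfrac12\|v+2x-g\|.$$

Let $j\ge1$, $t=t_{j-1}$ and $h=t-t_j$, so that $h/(st)=\gamma$. Consider one round, leading from $(x,v)$ to $(x',v')$. Put

$$r=v+t_jx-g=v+tx-g',\qquad e=v'+tx'-g'.$$

By induction, $\|e\|\le2^{-N_1}\|r\|$. Lemma 1 gives $st\|x'-x\|\le\|e-r\|$. Therefore

$$\|v'+t_jx'-g\|=\|e-h(x'-x)\|\le\big(2^{-N_1}+\gamma(1+2^{-N_1})\big)\|r\|.$$

Now (10) yields (11).

By (11) and Lemma 1, repeated application of $\mathcal H_j$ produces a Cauchy sequence of admissible pairs. Its limit is the required pair $(\bar x,\bar v)$. $\square$

**Theorem 1** *Under (H1) and (H2), Algorithm 1 returns an $\varepsilon$-solution.*

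(a) *With choice (a) of Remark 1, its evaluation count is at most the right side of (3).*

(b) *For each $\theta>0$ there are $\kappa_\theta,C_\theta>0$ such that, for $\kappa\le\kappa_\theta$, choice (b) with a suitable $\rho$ uses at most $C_\theta\varepsilon^{-1-\theta}$ evaluations.*

*Proof* The initial pair is admissible. Since $F(x^*)\ge0$, it satisfies $\|v\|\le\|F(0)-F(x^*)\|\le1$. By (11), the final pair has $\|v+t_Jx\|\le s\varepsilon/2$. Comparing it with $(x^*,0)$ in Lemma 1 gives

$$s\|v\|\le\|v+t_Jx\|+t_J\|x^*\|\le s\varepsilon.$$

By (8), $x$ is an $\varepsilon$-solution. The number of evaluations is

$$1+(N_1N_2)^J\lceil\log_2(2/(s\varepsilon))\rceil.$$

For (a), put $X=4/(s\varepsilon)\ge4$. Since $\ln\rho\ge s/5$, we have $2^J\le2X^{3.5/s}$. The count is at most $1+2X^{3.5/s}\log_2X\le X^{5/s}$, and $1/s\le\sqrt{1+\kappa}$.

For (b), take $\rho$ so large that $N_1N_2\le\rho^{1+\theta/2}$, and put $\kappa_\theta=(8\rho)^{-1/2}$. Then use $J\le4+\log_\rho(1/\varepsilon)$. $\square$

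Each level of Algorithm 1 approximately iterates a Euclidean contraction. When $\kappa$ is very small, it is better to locate the fixed point by the ellipsoid method, an idea of Sikorski, Tsay and Woźniakowski [11]. We use the standard fact that half of an ellipsoid in $\mathbb R^n$, cut through its center, lies in an explicit ellipsoid with at most $e^{-1/(2n+2)}$ times the original volume [12].

**Theorem 2** *There is an absolute constant $C$ with the following property. For $n\ge2$ and $0<\kappa\le1$, under (H1) and (H2), a deterministic feasible method finds an $\varepsilon$-solution with at most $(n\lambda)^{C(K+1)}$ evaluations, where $\lambda$ and $K$ are given by (4).*

*Proof* If $\kappa\ge1/(8n)$, then $1/\varepsilon=2^{K\lambda}\le n^{6K}$, and Theorem 1(a) suffices.

Otherwise take $\rho=\lfloor1/\kappa\rfloor$. Remark 1(b) applies, and $\lambda/2\le\log_2\rho\le\lambda$. Hence $J\le4+2K$. For $j\ge1$ we construct a new routine satisfying (11) that calls the routine of level $j-1$ only $O(n^2\lambda^2)$ times. The proof of Theorem 1 then applies. Step 3 makes at most $J\lambda$ calls, so the asserted bound follows.

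Let $(g;x,v)$ be the input and put $R=\|v+t_jx-g\|$. We may assume $R>0$. Set

$$t=t_{j-1},\qquad h=t-t_j,\qquad\delta=R/(8t).$$

Let $(\bar x,\bar v)$ be as in Proposition 1. Lemma 1 gives $\|x-\bar x\|\le16\rho\delta$. Start the ellipsoid method from the ball $E$ of radius $17\rho\delta$ about $x$. If the current center $y$ is outside $E$, make a central cut that retains $E$.

If $y\in E$, then $\|v+tx-(g+hy)\|\le4\rho R$. Starting from the input pair, apply the routine of level $j-1$ with right side $g+hy$ a total of $\lceil\log_2(256\rho^2)\rceil$ times. We obtain an admissible pair $(x^+,v^+)$ for which $e=v^++tx^+-g-hy$ has norm at most $R/(64\rho)$. Since $\bar v+t\bar x=g+h\bar x$, Lemma 1 gives

$$\|x^+-\bar x\|\le\Big(1-\frac1{2\rho}\Big)\|y-\bar x\|+\frac{\delta}{6\rho}. \tag{12}$$

Return $(x^+,v^+)$ if (11) holds. This happens whenever $\|y-\bar x\|\le\delta$, because then

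$$\|v^++t_jx^+-g\|=\|e+h(y-x^+)\|\le R/128+3t\delta\le R/2.$$

If (11) fails, then $\|y-\bar x\|>\delta$, and (12) gives $\|x^+-\bar x\|\le\|y-\bar x\|-\delta/(3\rho)$. Every point of the ball $E'$ of radius $\delta/(6\rho)$ about $\bar x$ is then at least as close to $x^+$ as to $y$. So the central cut $(z-y)^T(x^+-y)\ge0$ retains $E'$.

Since $E'\subset E$, all the ellipsoids contain $E'$. Comparing volumes shows that there are at most $2n(n+1)\ln(102\rho^2)$ cuts. Each center costs $O(\log\rho)$ calls, as required. $\square$

## 4 Worst-case examples

In this section $n\ge1$ and $0<\kappa\le1$. Put

$$B=2^{16\lambda}=(2n/\kappa)^{16},\qquad D=\operatorname{diag}(B^{-1},\dots,B^{-n}),\qquad r_i=B^{3i-8n},\qquad\ell_i=B^2r_i.$$

The example consists of $n$ nested one-dimensional searches. Search $i$ is visible only when the earlier searches are solved, and its answer depends on the later coordinates. Nested constructions of this kind appear in work on one-permutation discrete contractions [13] and Tarski fixed points [14]. Lemma 2 allows us to realize one with an arbitrarily small handicap, using only $O(\lambda)$ bits of accuracy per level.

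**Example 1** Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$ and satisfies $|\chi'|\le4$. Put $\sigma(t)=\int_0^t\chi$, and define $\Lambda:\mathbb R^n\to\mathbb R^n$ by

$$\Lambda_i(u)=\sigma(u_i)\prod_{j<i}\chi(u_j)^2.$$

For each $i$, take $n$ cubical grids of side $\ell_i$ in $\mathbb R^{n-i}$, shifted by $(k\ell_i/n)(1,\dots,1)$ for $k=0,\dots,n-1$. For each cell $Q$ of each grid, let $\psi_Q$ vanish outside $Q$. Inside $Q$, let it be the product of the factors $1-\chi(2nd/\ell_i)$, where $d$ runs over the distances to the facets of $Q$. For $i=n$, each grid is a single point and $\psi_Q=1$.

Each coordinate of a point is at distance less than $\ell_i/(2n)$ from the walls of at most one grid. There are fewer than $n$ coordinates, so **at every point some $\psi_Q$ equals 1**.

Let the $\xi_Q$, over all levels and cells, be independent and uniform on $[0,1]$. For $w\in\mathbb R^n$ put

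$$\vartheta_i(w)=Br_i\sum_Q\xi_Q\,\psi_Q(w_{i+1},\dots,w_n),\qquad u_i(w)=\frac{w_i-\vartheta_i(w)}{r_i},$$

where the sum runs over the cells of level $i$. The function $\vartheta_i$ is smooth and satisfies $0\le\vartheta_i\le nBr_i$. Its Lipschitz constant in the maximum norm is at most $8n^3Br_i/\ell_i\le1$. Define

$$G(y)=W^TD\,\Lambda\big(u(DWy)\big).$$

The function $\Lambda$ and its first and second partial derivatives are bounded entrywise by an absolute constant. The first and second partial derivatives of $u$ are bounded by $B^{O(n)}$. Hence there is an absolute constant $C_1$ such that $\|G\|,\|G'\|,\|G''\|\le B^{C_1n}$ everywhere. Finally, put

$$\alpha=\tfrac12B^{-C_1n},\qquad\mu=\alpha B^{-3n},\qquad x^0=\frac{(1,\dots,1)^T}{2\sqrt n},$$

$$F(x)=\alpha G(x-x^0)+\mu(x-x^0). \tag{13}$$

**Proposition 2** *For every choice of the $\xi_Q$, the mappings $G$ and $F$ are $P_*(\kappa)$ on $\mathbb R^n$.*

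*Proof* Adding $\mu x$ increases each product in (2), so it suffices to treat $G$. Take $y,y'$, and let $u,u'$ be the corresponding values of $u(DW\,\cdot)$. Put

$$a=y-y',\qquad p=Wa,\qquad q=D(\Lambda(u)-\Lambda(u')),\qquad b=W^Tq=G(y)-G(y').$$

By the mean value theorem, $r_l(u_l-u'_l)=(UDp)_l$, where $U$ is unit upper triangular with entries bounded by 1 in absolute value. So the $l$th entry of $\hat p=D^{-1}UDp$ has the sign of $u_l-u'_l$.

The Jacobian of $\Lambda$ is lower triangular, and

$$\partial_i\Lambda_i=\chi(u_i)\prod_{j<i}\chi(u_j)^2\ge0,\qquad|\partial_i\Lambda_l|\le8\,\partial_i\Lambda_i\quad(l>i).$$

These inequalities survive averaging along the segment from $u'$ to $u$. Thus

$$\Lambda(u)-\Lambda(u')=L\Delta(u-u'),$$

where $\Delta$ is nonnegative diagonal and $L$ is unit lower triangular with entries bounded by 8. By induction, $|(L^{-1})_{li}|\le9^{l-i}$. The vector $\hat q=DL^{-1}D^{-1}q=D\Delta(u-u')$ satisfies

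$$\hat p_l\hat q_l\ge0\qquad\text{for all } l. \tag{14}$$

The difference $\hat p_l\hat q_l-p_l q_l$ is a combination of the products $q_ip_j$ with $i\le l\le j$ and $i<j$. The coefficient of $q_ip_j$ is at most $(9/B)^{j-i}$ in absolute value. Since $9(2n)^6\le B$, Lemma 2 gives

$$\sum_l|\hat p_l\hat q_l-p_lq_l|\le\eta S,\qquad\eta:=\frac{9n^3(2n)^6}{B}\le\frac\kappa4. \tag{15}$$

Let $A=\sum_l|a_lb_l|$, and note that $a^Tb=p^Tq$. From (14) and (15),

$$a^Tb\ge-\eta S,\qquad\sum_l|p_lq_l|\le p^Tq+2\eta S\le A+2\eta S.$$

The second inequality gives $S\le A+2\eta S$, so $S\le2A$. The first then gives $a^Tb\ge-\kappa A/2\ge-\tau A$, which is (6). $\square$

**Proposition 3** *The mapping (13) satisfies (H2) and $\|F''\|\le1$. Its Jacobian is everywhere a $P$-matrix, and (1) has a unique solution, which is strictly positive. If $\varepsilon\le\mu/B$, then every $\varepsilon$-solution $x$ satisfies*

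$$|u_i(DW(x-x^0))|\le\tfrac12\qquad(i=1,\dots,n). \tag{16}$$

*Proof* The derivative bounds follow from the choice of $\alpha$ and $\mu$.

If a nonzero increment $a$ and the corresponding increment of $F$ had only nonpositive coordinate products, then those of $\alpha G$ would be at most $-\mu a_i^2$. This contradicts (2), so (1) has at most one solution. The same argument applies to $F'(x)$, since $G'$ inherits (2). A matrix that reverses the sign of no nonzero vector is a $P$-matrix.

Back substitution gives a point $\bar w$ with $u(\bar w)=0$ and $\|\bar w\|\le B^{2-5n}$. Then $\bar y=(DW)^{-1}\bar w$ satisfies $G(\bar y)=0$ and $\|\bar y\|\le1/B$.

Let $\varepsilon\le\mu/B$. Let $x$ be either an $\varepsilon$-solution or a zero of $F$ in $\mathbb R^n$, and put $a=x-x^0-\bar y$. For each $i$, either $|F_i(x)|\le\varepsilon$, or else $F_i(x)>0$ and $x_i\le\varepsilon$, in which case $a_i<0$. So $a_iF_i(x)\le\varepsilon|a_i|$. The vector

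$$b=\alpha G(x-x^0)-\alpha G(\bar y)=F(x)-\mu a-\mu\bar y$$

therefore satisfies $a_ib_i\le(2\mu/B)|a_i|-\mu a_i^2$. By (2) and $\kappa\le1$,

$$\mu\|a\|^2\le(10\mu/B)\sqrt n\,\|a\|.$$

Hence $\|x-x^0\|\le11\sqrt n/B<1/(4\sqrt n)$. In particular, $\|x\|\le1$ and every $x_i>\varepsilon$.

Since $G$ is bounded, Brouwer's theorem applied to $y\mapsto-\alpha G(y)/\mu$ gives a zero of $F$. By the last estimate, it is a strictly positive solution in the unit ball.

For an $\varepsilon$-solution, $x_i>\varepsilon$ for all $i$ forces $\|F(x)\|\le\varepsilon$. Thus $\|G(x-x^0)\|\le2\mu/\alpha=2B^{-3n}$, and so $\|\Lambda(u)\|\le2B^{-n}<1/2$. The first coordinate gives $|u_1|<1/2$, hence $\chi(u_1)=1$. Continuing through the coordinates proves (16). $\square$

**Theorem 3** *There is an absolute constant $C_0\ge1$ with the following property. Let $n\ge1$, $0<\kappa\le1$ and $\varepsilon\le(\kappa/(2n))^{C_0n}$. Suppose a randomized algorithm makes at most $N$ queries, each returning $F$ and all its derivatives at a point of $\mathbb R^n$. If it finds an $\varepsilon$-solution with probability at least $1/2$ for every mapping (13), then $N\ge\lambda^n$.*

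*Proof* Choose $C_0$ so that the bound on $\varepsilon$ implies $\varepsilon\le\mu/B$. Draw the $\xi_Q$ at random, and treat the output as one more query. Describe a query $x$ by $w=DW(x-x^0)$, and write

$$d_i(w,w')=\max_{j>i}|w_j-w'_j|,\qquad d_n=0.$$

For $1\le i\le n+1$, call a query *$i$-open* if $|u_j|\le1$ for all $j<i$. An $i$-open query is an *$i$-probe* if its $d_{i-1}$-distance from every earlier $i$-probe exceeds $r_i/4$. Let $P_i$ be the number of $i$-probes. Then $P_1\le N+1$. By Proposition 3, a successful run has $P_{n+1}=1$.

For $i\le n$, the *outcome* of an $i$-probe is $+$ if $u_i>2$, is $-$ if $u_i<-2$, and is a *hit* otherwise. A hit is *fresh* if its $d_i$-distance from every earlier hit of level $i$ exceeds $2\ell_i$. Let $H_i$ be the number of fresh hits of level $i$.

Every $i$-open query lies within $d_{i-1}$-distance $r_i/4$ of an $i$-probe made no later than itself. Call the first such probe its *representative*. The values of $u_i$ at a query and at its representative differ by at most $1/2$.

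Put $m=\lceil4\lambda\rceil$, so that $3^m\le\sqrt B$ and $16m\le B$.

*Claim 1. With probability greater than $1/2$, we have $P_i\ge mH_i$ for all $i\le n$.*

Fix $i$. Condition on the algorithm's random choices and on all $\vartheta_j$ with $j\ne i$. At each hit of level $i$, reveal $\xi_Q$ for every cell of that level within $d_i$-distance $\ell_i$ of the hit.

The outcomes and revealed values obtained so far determine the answer to each query. There are three cases.

- If the query is not $i$-open, then $F$ does not depend on $\vartheta_i$ near it.
- If its representative has outcome $+$ or $-$, then near the query $\chi(u_i)=0$ and $\sigma(u_i)=\pm\sigma(1)$, with the corresponding sign.
- If its representative is a hit, then $\vartheta_i$ is known near the query.

Fix $H\ge1$ and a string of $mH$ outcomes. Simulate the algorithm with the outcomes read from this string, revealing values at the declared hits. Stop when the string is exhausted or the simulation cannot continue. This simulation sees only the revealed values, so the remaining $\xi_Q$ stay independent and uniform.

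At a declared fresh hit, some cell $Q$ has $\psi_Q=1$. This cell has diameter at most $\ell_i$, so freshness implies that $\xi_Q$ has not yet been revealed. The declared hit is true only if $\xi_Q$ lies in an interval of length $4/B$ determined by the other values. Its conditional probability is therefore at most $4/B$. The truth of earlier declared hits depends only on values already revealed. Hence the probability that the simulation declares at least $H$ fresh hits, with the first $H$ all true, is at most $(4/B)^H$.

The real run agrees with the simulation for its own outcome string, padded if necessary. There are $3^{mH}$ strings. So the probability of at least $H$ fresh hits among the first $mH$ probes of level $i$ is at most

$$3^{mH}(4/B)^H\le(4/\sqrt B)^H.$$

If $P_i<mH_i$, this event occurs with $H=H_i$. Summing over $H$ and $i$ gives at most $8n/\sqrt B<1/2$, which proves Claim 1.

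*Claim 2. In every run, $P_{i+1}\le H_i+P_i/m$ for all $i\le n$.*

Let $w$ be an $(i+1)$-probe. It is $i$-open and has $|u_i|\le1$, so its representative at level $i$ is a hit. Starting there, pass repeatedly to an earlier hit at $d_i$-distance at most $2\ell_i$, until a fresh hit is reached. The first $m$ members of this chain, or all of them if there are fewer, lie within $d_i$-distance $2m\ell_i$ of $w$. So this neighborhood of $w$ contains either a fresh hit or $m$ distinct $i$-probes.

Distinct $(i+1)$-probes are more than $r_{i+1}/4=B\ell_i/4\ge4m\ell_i$ apart in $d_i$. Their neighborhoods are therefore disjoint, which proves Claim 2.

With positive probability, the run succeeds and the event of Claim 1 occurs. In such a run $P_{i+1}\le2P_i/m$ for all $i\le n$. Hence

$$N+1\ge P_1\ge(m/2)^n\ge(2\lambda)^n,$$

and $N\ge\lambda^n$. $\square$

**Remark 2** Let $\Phi$ be the Fischer–Burmeister reformulation of (1) and $\Psi=\frac12\|\Phi\|^2$. At the solution of Example 1, $\Phi$ is differentiable with nonsingular Jacobian, so the BD-regularity assumed in [1, 2] holds. Also $\|\Phi(x)\|\ge(2-\sqrt2)\|\min(x,F(x))\|$ [15]. For $\varepsilon$ as in Theorem 3, reaching a feasible point with $\Psi\le\varepsilon^2/6$ therefore takes at least $\lambda^n$ evaluations in the worst case, whatever direction and line search are used.

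**Corollary 1** *The bounds (5) hold. Moreover, for $\kappa_n\in(0,1]$, the quantity $T(n,\kappa_n,2^{-n})$ is bounded by a polynomial in $n$ if and only if $\kappa_n\le2^{-\beta n}$ for some $\beta>0$ and all large $n$.*

*Proof* The upper bound in (5) is Theorem 2, after enlarging $C$.

For the lower bound, put $n'=\lfloor K/C_0\rfloor$ and $\kappa'=\kappa n'/n$. Then $K/(2C_0)\le n'\le n$ and $\log_2(2n'/\kappa')=\lambda$, so Theorem 3 applies to $(n',\kappa',\varepsilon)$. Extend its examples by $F_i(x)=x_i+1$ for $i>n'$. This preserves (H1) and (H2), and gives $T\ge\lambda^{n'}$.

Now let $\varepsilon=2^{-n}$, so that $K=n/\lambda$. If $\kappa_n\le2^{-\beta n}$, apply Theorem 2 with $\kappa=2^{-\beta n}$. Then $\lambda=O(n)$ and $K\le1/\beta$, so the bound is polynomial.

Otherwise $K\to\infty$ along a subsequence. There the lower bound in (5) is at least $n^{cK/2}$ if $\lambda\ge\sqrt n$, and at least $2^{c\sqrt n}$ if $\lambda<\sqrt n$. Both are superpolynomial. $\square$

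## 5 Conclusions

Under (H1) and (H2), the two classical guarantees for monotone problems behave differently when the handicap becomes positive. The dimension-free bound polynomial in $1/\varepsilon$ persists for every fixed $\kappa$, and a feasible method attains it with function values and projections alone. The bound polynomial in $n$ and $\log(1/\varepsilon)$ fails for every $\kappa>0$, even for smooth problems with a unique regular solution. In the range of (5), the exponent that governs the cost is $\log(1/\varepsilon)/\log(2n/\kappa)$.

Two questions remain open. The bases $\lambda$ and $n\lambda$ in (5) differ, and we do not know whether the exponent in (3) must grow like $\sqrt\kappa$. All our results concern worst-case evaluation counts; we make no claim about numerical performance.
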